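# Dimension Reduction for Convex Risks via Truncated Hessians: A Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Newton methods keep $k$ eigenpairs of the Hessian, discard the eigenvalues below a threshold $\tau$, and recompute the eigenvectors at every iterate. We ask whether one fixed subspace could serve instead. We show that if an $M$-smooth convex function has at most $k$ Hessian eigenvalues above $\tau$ at each point, then all of its gradients on the unit ball lie within $6\sqrt{kM\tau}$ of one affine subspace of dimension $2k$. The bound is independent of the ambient dimension and assumes nothing about the eigenvectors. For $M\ge k\tau$ it is optimal up to an absolute constant, even among subspaces of dimension $2^k$. We determine the error for all larger dimensions up to the square root of a logarithm, and show that it levels off at order $k\tau$. For smooth self-concordant losses and for the logistic loss, it follows that the eigenvectors can be frozen at the price of squaring the truncation threshold. This exponent is optimal for quasi-self-concordant functions.

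## 1 Introduction

The Hessians of large empirical risk minimization (ERM) problems often have a few large eigenvalues and many small ones. Several methods exploit this pattern, including eigenvalue thresholding (Erdogdu and Montanari, 2015), adaptive subspace search (Liu et al., 2023), and spectral preconditioning (Doikov et al., 2024). The $k$-Truncated Adaptive Newton ($k$-TAN) method of Eisen, Mokhtari and Ribeiro (2017) ties the threshold to the statistical accuracy of the sample, and its authors report ranks of one percent of the dimension or less. All of these methods rely on a pointwise property of the spectrum, and they find the leading eigenvectors anew as the iterate moves.

A second group of methods relies on a global property, namely that the gradients stay near one low dimensional subspace. Assumptions of this type are used for active subspaces (Constantine et al., 2014), low rank optimization (Cosson et al., 2022; Cartis et al., 2025), private learning (Li et al., 2022), and cutting plane methods (Gladin, 2026). Gur-Ari et al. (2018) observed the two properties together in experiments.

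It is not evident that the first property implies the second, because the eigenvectors can turn. Without convexity the implication fails, as shown by the rank four "twisted valley" of arXiv:2612.06907. With convexity, two facts are known. If the Hessian has rank at most $k$ everywhere, the function depends on only $k$ linear forms, up to an affine term (Hartman and Nirenberg, 1959; Sacksteder, 1960). If the function is quasi-self-concordant, eigenvectors computed at one point can be reused at another, with a loss that is exponential in the distance (Bach, 2010; Doikov, 2023). We know of no dimension-free bound that follows from the eigenvalues alone when the discarded ones are nonzero.

In this paper, we prove such a bound and show that it is sharp. A fixed subspace of dimension $2k$ captures the gradients up to an error of order $\sqrt{kM\tau}$, where $M$ bounds the largest eigenvalue and $\tau$ bounds the discarded ones. For a subspace of larger dimension $d$, the worst case error is
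$$
k\tau+\sqrt{kM\tau}\;d^{-1/k},
$$
up to a factor of order $\sqrt{1+(\log d)/k}$. A small truncation rank therefore makes a convex problem nearly low dimensional, but with an error much larger than the value $\tau$ attained by moving eigenvectors. We also give a procedure that builds a suitable subspace for $k$-TAN by adding at most $3k\log(M/\tau)$ vectors over an entire run.

## 2 Problem Formulation

Let $f_1,\dots,f_N$ be convex losses on $\mathbb R^p$, and let $L_n=\frac1n\sum_{i\le n}f_i$ have statistical accuracy $V_n$. At sample size $n$, the $k$-TAN method takes an approximate Newton step on $L_n(x)+\frac\lambda2\|x\|^2$, where $\lambda=cV_n$. With $H=\nabla^2L_n(x)$, it replaces $H+\lambda I$ by
$$
\hat H=PHP+\lambda I. \tag{1}
$$
Here $P$ projects onto the eigenvectors of $H$ whose eigenvalues exceed $\rho\lambda$, for a parameter $\rho\in(0,1]$.

Formula (1) makes sense for the orthogonal projection $P$ onto any subspace $\mathcal U$. We call the truncation *frozen* if $\mathcal U$ does not depend on $x$, and we always write $Q=I-P$. The quality of (1) is governed by the residual curvature $\|QHQ\|$. If $\|QHQ\|\le\rho\lambda$, then
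$$
(1-\sqrt\rho)^2\,\hat H\preceq H+\lambda I\preceq(1+\sqrt\rho)^2\,\hat H. \tag{2}
$$
Indeed, the vectors $(H^{1/2}v,\sqrt\lambda\,v)$ and $(H^{1/2}Pv,\sqrt\lambda\,v)$ differ by at most $\sqrt{\rho\lambda}\|v\|\le\sqrt\rho\,(v^T\hat Hv)^{1/2}$. Conversely, suppose that $H+\lambda I\preceq\kappa(B+\lambda I)$ for a symmetric $B$ with range in $\mathcal U$. Restricting to $\mathcal U^\perp$ gives $\|QHQ\|\le(\kappa-1)\lambda$.

To measure how close a convex function $F$ is to being $d$-dimensional, we use the *gradient width*
$$
w_d(F,r):=\inf_{\mathcal A}\ \max_{\|x\|\le r}\operatorname{dist}(\nabla F(x),\mathcal A), \tag{3}
$$
where $\mathcal A$ ranges over affine subspaces of dimension at most $d$.

The width also controls function values. Let $e_d(F,r)$ be the uniform distance, on the ball of radius $r$, from $F$ to the functions $\langle b,x\rangle+G(Px)$ with $\operatorname{rank}P\le d$. Then
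$$
\tfrac r4\,w_d(F,r/2)\le e_d(F,r)\le r\,w_d(F,r). \tag{4}
$$
For the right inequality, write $\mathcal A=b+\mathcal U$ with $b\perp\mathcal U$ and integrate $\nabla F-b$ from $Px$ to $x$. For the left one, take an approximation with error $\varepsilon$. For $\|x\|\le r/2$ and a unit vector $u\perp\mathcal U$, convexity along the segment from $x$ to $x+ru/2$ gives $\frac r2\langle\nabla F(x)-b,u\rangle\le2\varepsilon$.

Throughout, logarithms are natural, and $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Frozen Truncation

Let $\mu_1(x)\ge\mu_2(x)\ge\cdots$ be the eigenvalues of $\nabla^2F(x)$, with $\mu_j=0$ for $j>p$. Fix an integer $k\ge1$ and numbers $0<\tau\le M$.

**Assumption 1.** The function $F:\mathbb R^p\to\mathbb R$ is convex and $C^2$, and $\mu_1(x)\le M$ for all $x$.

**Assumption 2.** For all $x$, we have $\mu_{k+1}(x)\le\tau$.

Assumption 2 says that truncation at threshold $\tau$ never keeps more than $k$ eigenpairs. Let $W_d$ be the supremum of $w_d(F,1)$ over all $p$ and all $F$ that satisfy both assumptions. The map $F\mapsto F(r\,\cdot)/r^2$ preserves the assumptions, so the worst case width at radius $r$ is $rW_d$.

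**Theorem 1.** *The worst case widths satisfy the following bounds.*

*(a) For all $k$, $M$ and $\tau$,*
$$
W_k\le(k+2)\sqrt{M\tau},\qquad W_{2k}\le6\sqrt{kM\tau}. \tag{5}
$$

*(b) Suppose that $M\ge k\tau$ and $d\ge2k$, and set $\Lambda=1+(\log d)/k$. Then*
$$
k\tau+\sqrt{\frac{kM\tau}{\Lambda}}\;d^{-1/k}\ \lesssim\ W_d\ \lesssim\ \sqrt\Lambda\left(k\tau+\sqrt{\frac{kM\tau}{\Lambda}}\;d^{-1/k}\right). \tag{6}
$$
*In particular, $W_d\asymp\sqrt{kM\tau}$ for $2k\le d\le2^k$. Moreover, $W_d\asymp k\tau$ for all $d\ge(CM/(k\tau))^k$, where $C$ is an absolute constant.*

*(c) If $M\le k\tau$, then $W_d\asymp M$ for every $d\ge0$.*

Theorem 1 identifies three regimes for $M\ge k\tau$. The error $\sqrt{kM\tau}$ is reached at dimension $2k$ and persists up to exponentially large dimension. It then decreases essentially as $d^{-1/k}$, and it finally stops at $k\tau$. When $M\le k\tau$, Assumption 2 gives no dimension reduction at all. By (4), the same orders multiplied by $r^2$ describe the approximation of $F$ itself.

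The square root has a statistical interpretation. Eisen et al. (2017) assume that $\|\nabla L_n-\nabla L\|\le V_n^{1/2}$ uniformly, where $L$ is the expected loss. Suppose that $L$ satisfies Assumptions 1 and 2 with $\tau=\rho cV_N$, and that $V_n$ is nonincreasing. Then one affine subspace of dimension $2k$ contains every $\nabla L_n(x)$, for $n\le N$ and $\|x\|\le r$, up to the error
$$
\big(1+6r\sqrt{kM\rho c}\,\big)V_n^{1/2}.
$$
For fixed $k$, this has the order of the sampling error already present in the gradient.

To pass from gradients to individual Hessians, we use quasi-self-concordance.

**Assumption 3.** The function $F$ is $C^3$, and there is $K>0$ such that $|D^3F(x)[u,u,v]|\le K\|v\|\,u^T\nabla^2F(x)u$ for all $x,u,v$.

This property is preserved by averaging. It holds with $K=2\sqrt M$ for $M$-smooth self-concordant losses, which is the setting of $k$-TAN. For the logistic loss it holds with $K$ equal to the largest feature norm (Bach, 2010). Define
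$$
\bar\tau:=10(1+Kr)\sqrt{kM\tau}, \tag{7}
$$
and let $\mathcal H$ be the set of matrices $H$ such that $0\preceq H\preceq\nabla^2F(x)$ for some $\|x\|\le r$. Algorithm 1 keeps its subspace for as long as the residual curvature is acceptable.

> **Algorithm 1: Frozen truncation**
>
> 1. Set $\mathcal U=\{0\}$.
> 2. For each incoming matrix $H\in\mathcal H$:
>    - While $\|QHQ\|>4\bar\tau$, find a leading unit eigenvector $u$ of $QHQ$ and add $Hu$ to $\mathcal U$.
>    - Return $PHP$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) There is a subspace of dimension at most $2k$ such that $\|QHQ\|\le\bar\tau$ for all $H\in\mathcal H$.*

*(b) On any sequence in $\mathcal H$, of any length and chosen adaptively, Algorithm 1 adds at most $3k\log(M/\tau)$ vectors.*

*(c) Conversely, let $k\ge2$, $d\ge1$ and $J=3+\lceil\log(M/\tau)\rceil$. There is an $F$ satisfying Assumptions 1–3 with $K\lesssim dJ$ such that, for every subspace of dimension at most $d$,*
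$$
\max_{\|x\|\le1}\|Q\nabla^2F(x)Q\|\gtrsim\frac{\sqrt{M\tau}}{(dJ)^2}.
$$

To apply this to $k$-TAN, take $F=L_N$ and $V_n=1/n$. The losses are convex, so $\frac nN\nabla^2L_n(x)\in\mathcal H$ for all $n\le N$ and $\|x\|\le r$. The subspace in part (a) therefore gives (2) at every sample size and every point of the ball, provided that
$$
\tau\le\frac{(\rho cV_N)^2}{100\,kM(1+Kr)^2}. \tag{8}
$$
Moving eigenvectors need only $\tau\le\rho cV_N$, so freezing them squares the threshold. Part (c) shows that no smaller exponent works in (8), even with any larger fixed dimension and any polynomial dependence on $Kr$.

## 4 Width Analysis

We do not track the eigenvectors. Instead, we show that if the gradients spread in too many directions, there must be a point where $k+1$ eigenvalues are large at once. The proofs are in the Appendix.

### 4.1 Preliminaries

Write $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. For $h>0$, the approximate subdifferential
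$$
\partial_hF(x)=\{g:\ F(y)\ge F(x)+\langle g,y-x\rangle-h\ \text{ for all }y\}
$$
is compact and convex. It contains $\nabla F(y)$ exactly when $D(x,y)\le h$. We use two known results from convex geometry.

**Proposition 3** (Pukhov, 1979; Perel'man, 1987). *Let $\mathcal K\subset\mathbb R^p$ be compact and convex, and suppose that it contains no $(j+1)$-dimensional ball of radius greater than $a$. Then $\mathcal K$ lies within $(j+2)a$ of an affine subspace of dimension at most $j$. If $\mathcal K=-\mathcal K$, it lies within $\sqrt{e(j+1)}\,a$ of a linear subspace of dimension at most $j$.*

**Proposition 4** (Bourgain and Milman, 1987). *There is an absolute constant $c_0>0$ such that every convex body $\Sigma\subset\mathbb R^\nu$ with the origin in its interior satisfies $|\Sigma|\,|\Sigma^\circ|\ge c_0^\nu\omega_\nu^2$. Here $\Sigma^\circ$ is the polar body, $|\cdot|$ is volume, and $\omega_\nu$ is the volume of the unit ball.*

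### 4.2 Analysis of the gradient set

The first lemma shows that approximate subdifferentials are nearly flat.

**Lemma 5.** *Under Assumptions 1 and 2, the following hold for every $x$ and every $h>0$.*

*(i) The set $\partial_hF(x)$ lies within $(k+2)\sqrt{2\tau h}$ of an affine subspace of dimension at most $k$.*

*(ii) There is a subspace of dimension at most $2k$ such that $\|Q(g-g')\|\le\sqrt{24e\,k\tau h}$ for all $g,g'\in\partial_hF(x)$.*

One such set contains all the gradients on a ball, which gives (5). To benefit from more dimensions, we cover the gradients by many such sets with a smaller $h$. The next lemma bounds how many are needed.

**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $\tau\le h\le M$. Suppose that $x_1,\dots,x_T$ lie in the unit ball and satisfy $D(x_i,x_j)>h$ for all $i<j$. Then, for an absolute constant $C_1\ge1$,*
$$
\log T\le\frac k2\log\frac Mh+C_1k+C_1\frac{k\tau}{h}\log T. \tag{9}
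$$

The leading term is the classical count for approximating a convex function of $k$ variables by affine pieces (Dudley, 1974; Bronshtein and Ivanov, 1975). Here it appears in any ambient dimension. The proof assigns disjoint polyhedra to the points and bounds their Gaussian measures from below. It borrows the standard volume estimate for sections from Monge–Ampère theory (see Gutiérrez, 2001). Products of polar volumes were used for related counting problems by Arya et al. (2012).

## 5 Worst Case Examples

The lower bounds in Theorem 1 are built from a smoothed maximum of the coordinates.

**Lemma 7.** *For all integers $q,T\ge1$, there is a smooth convex function $S:\mathbb R^T\to\mathbb R$ such that*
$$
0\le\partial_iS\le q,\qquad \mu_1(\nabla^2S)\le q,\qquad \mu_q(\nabla^2S)\le1,\qquad \nabla S(4e_i)=qe_i\quad(i\le T).
$$

A rescaling of $S$ gives the term $k\tau$ in (6). To obtain the square root, we add a few variables $t$ with curvature of order $M$ and let them shift the argument of $S$:
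$$
F(t,y)=\frac M4\|t\|^2+\tau s^2\,S\big(y/s+\gamma(t)\big). \tag{10}
$$
The map $\gamma$ points along a different coordinate axis in each of many small regions. The curvature in $t$ absorbs the nonconvexity that this creates, while the gradient in $y$ visits many orthogonal directions.

**Lemma 8.** *Let $1\le q\le k$ be an integer with $q\tau\le M/4$. Then, for every $d$,*
$$
W_d\ge\tfrac1{60}\sqrt{qM\tau}\,(2d+2)^{-1/(k-q+1)}.
$$

The example for Theorem 2(c) uses the same mechanism with a single variable $t$. As $t$ varies, an eigenvalue of size nearly $\sqrt{M\tau}$ appears and fades along one coordinate after another.

## 6 Discussion

We have shown how much global structure follows from a small truncation rank. The results compare with earlier ones as follows.

- The classical splitting theorem treats $\tau=0$. It is recovered from the first bound in (5) by letting $\tau\to0$. Theorem 1 shows that this rigidity is stable, uniformly in $p$, with optimal exponent $1/2$.
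- Hessian stability (Doikov, 2023, Lemma 2.5) bounds the residual curvature of the eigenvectors computed at the origin by $\tau e^{Kr}$. The bound (7) is linear in $Kr$, and it is the smaller one once $Kr$ exceeds a constant multiple of $\log(2kM/\tau)$.
- Methods based on a common gradient subspace take its existence as a hypothesis. For convex problems on a ball, Theorem 1 derives it from the eigenvalues.

Assumption 2 cannot be restricted to the ball of interest. Take $F(x)=\sum_i\phi(x_i)$, with $\phi$ smooth and convex, zero on $(-\infty,3/4]$, and with $\phi'(1)>0$. Its Hessian has rank at most one on the unit ball, yet its gradients there include $\phi'(1)e_i$ for every $i$.

Two gaps remain. The bounds in (6) differ by $\sqrt\Lambda$, and for $k\le d<2k$ the coefficient of $\sqrt{M\tau}$ is located only between the orders $\sqrt k$ and $k$. Our examples are general convex functions, so particular models such as logistic regression may admit better bounds.

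## 7 Appendix

### 7.1 Proof of Lemma 5

We first claim that $\partial_hF(x)$ contains no $(k+1)$-dimensional ball of radius $a>\sqrt{2\tau h}$. Suppose that it contains one, with center $b$ and parallel to a subspace $\mathcal W$. Then
$$
F(x+y)-F(x)-\langle b,y\rangle\ge a\|y\|-h\qquad(y\in\mathcal W).
$$
Choose $\tau'>\tau$ with $a>\sqrt{2\tau'h}$, and consider on $\mathcal W$ the function
$$
y\mapsto F(x+y)-F(x)-\langle b,y\rangle-\tfrac{\tau'}2\|y\|^2 .
$$
It vanishes at the origin. On the sphere of radius $\sqrt{2h/\tau'}$ it is at least $a\sqrt{2h/\tau'}-2h>0$. Hence it has a local minimum inside that sphere. At this point, $\nabla^2F$ restricted to $\mathcal W$ is at least $\tau'I$. This gives $\mu_{k+1}\ge\tau'$, contrary to Assumption 2. The claim and Proposition 3 prove (i).

For (ii), let $E(y)=F(x+y)+F(x-y)-2F(x)$. This function is even and convex, and Weyl's inequality gives $\mu_{2k+1}(\nabla^2E)\le2\tau$. For $g,g'\in\partial_hF(x)$, adding the defining inequalities at $x+y$ and $x-y$ gives $E(y)\ge\langle g-g',y\rangle-2h$. Thus $g-g'$ belongs to the symmetric set $\partial_{2h}E(0)$.

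By the claim applied to $E$, this set contains no $(2k+1)$-dimensional ball of radius greater than $\sqrt{8\tau h}$. The symmetric case of Proposition 3 places it within $\sqrt{8e(2k+1)\tau h}\le\sqrt{24e\,k\tau h}$ of a subspace of dimension at most $2k$. ∎

### 7.2 Proof of Lemma 6

Set $\zeta=9\sqrt{k\tau/h}$. We may assume that $T\ge2$ and $\zeta\le1/8$, since otherwise (9) holds for a large enough $C_1$.

*Disjoint polyhedra.* Let $\ell_i$ be the tangent affine function of $F$ at $x_i$, with slope $g_i$. Put $D_{ij}=D(x_i,x_j)\ge0$, and define
$$
z_{ij}=\frac{g_j-g_i}{\max\{h,D_{ij}\}},\qquad
\Omega_i=\{x:\ \langle z_{ij},x-x_i\rangle\le\tfrac12\ \text{ for all }j\ne i\}.
$$
For $x\in\Omega_i$,
$$
\ell_j(x)-\ell_i(x)=-D_{ij}+\langle g_j-g_i,x-x_i\rangle\le-D_{ij}+\tfrac12\max\{h,D_{ij}\}.
$$
The right side is always at most $h/2$, and it is less than $-h/2$ when $j>i$. For $i<j$, a point of $\Omega_i\cap\Omega_j$ would satisfy both $\ell_j-\ell_i<-h/2$ and $\ell_i-\ell_j\le h/2$. Hence the sets $\Omega_i$ are disjoint.

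Let $\nu=\min\{2k,p\}$, and let $X$ have law $\mathcal N(0,\sigma^2I_p)$, where
$$
\sigma^{-2}=\nu+128\,\zeta^2\log(2T).
$$
We fix $i$ and bound $\Pr(X\in\Omega_i)$ from below.

With $\theta=h/\max\{h,D_{ij}\}$, the function $(1-\theta)\ell_i+\theta\ell_j$ is a minorant of $F$ whose gap at $x_i$ is at most $h$. Therefore
$$
g_i+hz_{ij}\in\partial_hF(x_i). \tag{11}
$$
Take the subspace $\mathcal U$ given by Lemma 5(ii) at $x_i$, enlarged to dimension $\nu$. Since $g_i\in\partial_hF(x_i)$ and $\sqrt{24e}<9$, we obtain $\|Qz_{ij}\|\le\zeta$ for all $j$.

*The component outside $\mathcal U$.* The Gaussian tail bound gives
$$
\Pr\big(\langle Qz_{ij},X\rangle>\tfrac18\big)\le\exp\big(-1/(128\sigma^2\zeta^2)\big)\le\frac1{2T}.
$$
Also $|\langle Qz_{ij},x_i\rangle|\le1/8$. So, with probability at least $1/2$,
$$
\langle z_{ij},Q(X-x_i)\rangle\le\tfrac14\quad\text{for all }j\ne i. \tag{12}
$$

*The component inside $\mathcal U$.* On $\mathcal U$, define $G(y)=D(x_i+y,x_i)+h\|y\|^2$ and $\Sigma=\{y\in\mathcal U:G(y)\le h\}$. This is a convex body contained in the unit ball, with the origin in its interior. By (11), every $y\in\Sigma$ satisfies
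$$
\langle z_{ij},y\rangle\le1+D(x_i+y,x_i)/h\le2.
$$
Thus $X\in\Omega_i$ whenever (12) holds and $P(X-x_i)\in\Sigma/8$.

If $v$ lies in the interior of $h\Sigma^\circ$, then $G(y)-\langle v,y\rangle$ is positive on the boundary of $\Sigma$ and zero at the origin. It has an interior minimum, so $v\in\nabla G(\Sigma)$. By interlacing, at most $k$ eigenvalues of $\nabla^2G$ exceed $\tau+2h\le3h$, and none exceeds $M+2h\le3M$. Hence
$$
h^\nu|\Sigma^\circ|\le\int_\Sigma\det\nabla^2G\le(3h)^\nu(M/h)^k\,|\Sigma|.
$$
Proposition 4 now gives $|\Sigma|\ge(c_0/3)^{\nu/2}\omega_\nu(h/M)^{k/2}$.

The points of $Px_i+\Sigma/8$ have norm at most $9/8$. The density of $PX$ at these points is therefore at least $(2\pi\sigma^2)^{-\nu/2}e^{-1/\sigma^2}$. The unit ball contains a cube of side $2/\sqrt\nu$, so $\omega_\nu\sigma^{-\nu}\ge\omega_\nu\nu^{\nu/2}\ge1$. Since $PX$ and $QX$ are independent, we conclude that
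$$
\Pr(X\in\Omega_i)\ge C_2^{-k}(h/M)^{k/2}e^{-1/\sigma^2}
$$
for an absolute constant $C_2$. These $T$ probabilities sum to at most one. Taking logarithms and using $\log(2T)\le2\log T$ proves (9). ∎

### 7.3 Proof of Lemma 7

Choose a smooth function $\chi$ that vanishes on $(-\infty,0]$ and whose second derivative is nondecreasing, positive on $(0,\infty)$, equal to $1$ on $[1,2]$, and equal to $q$ on $[3,\infty)$. Then $\chi'(4)\ge q$, and $\chi''(v)>1$ implies $\chi'(v)>1$. Define
$$
S(y)=\min_{u\in\mathbb R}\Big\{qu+\sum_{i=1}^T\chi(y_i-u)\Big\}.
$$
The minimizer is the unique solution of $\sum_i\chi'(y_i-u)=q$. At this solution, some $a_i:=\chi''(y_i-u)$ is positive. By the implicit function theorem $S$ is smooth, with
$$
\partial_iS=\chi'(y_i-u),\qquad \nabla^2S=\operatorname{diag}(a)-\frac{aa^T}{\sum_ia_i}.
$$
Thus $0\preceq\nabla^2S\preceq\operatorname{diag}(a)\preceq qI$. The partial derivatives are nonnegative and sum to $q$, so fewer than $q$ of them exceed one. Hence fewer than $q$ of the $a_i$ exceed one, which gives $\mu_q(\nabla^2S)\le1$.

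Finally, let $v\in(0,4]$ solve $\chi'(v)=q$. At $y=4e_i$ the minimizer is $u=4-v\ge0$, and so $\nabla S(4e_i)=qe_i$. ∎

### 7.4 Proof of Lemma 8

Let $T=2d+2$. Every affine subspace $\mathcal A\subset\mathbb R^T$ of dimension at most $d$ satisfies
$$
\max_{i\le T}\operatorname{dist}(we_i,\mathcal A)\ge w/\sqrt2\qquad(w>0). \tag{13}
$$
Indeed, the linear span of $\mathcal A$ has dimension at most $d+1$, so the projection $Q$ onto its complement satisfies $\sum_i\|Qe_i\|^2\ge T/2$.

Set $\nu=k-q+1$ and $\delta=\frac12T^{-1/\nu}$. A maximal $2\delta$-separated subset of the unit ball of $\mathbb R^\nu$ is a $2\delta$-cover, so it has at least $(2\delta)^{-\nu}=T$ points. Choose $t_1,\dots,t_T$ among them.

The function $\beta(t)=(1-\|t\|^2)_+^3$ is $C^2$, with $\beta(0)=1$, $\|\nabla\beta\|\le2$ and $\|\nabla^2\beta\|\le6$. Define $F$ on $\mathbb R^\nu\times\mathbb R^T$ by (10), with
$$
\gamma_i(t)=4\beta\Big(\frac{t-t_i}{\delta}\Big),\qquad s=\frac\delta{20}\sqrt{\frac{M}{q\tau}}.
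$$
Let $\gamma'$ be the Jacobian of $\gamma$, and put $A=[\,s\gamma'(t),\ I\,]$. Then
$$
\nabla^2F=\tau A^T(\nabla^2S)A+
\begin{pmatrix}\frac M2I+\tau s^2\sum_i(\partial_iS)\nabla^2\gamma_i&0\\0&0\end{pmatrix}.
$$
At each $t$, at most one $\gamma_i$ has a nonzero gradient or Hessian. Hence
$$
\Big\|\tau s^2\sum_i(\partial_iS)\nabla^2\gamma_i\Big\|\le\frac{24q\tau s^2}{\delta^2}=0.06M,
\qquad
\tau\|A^T(\nabla^2S)A\|\le q\tau\Big(1+\frac{64s^2}{\delta^2}\Big)\le0.41M.
$$
It follows that $0\preceq\nabla^2F\preceq MI$. The block of $\nabla^2F$ in the variables $y$ is $\tau\nabla^2S$, whose $q$-th eigenvalue is at most $\tau$. Interlacing gives $\mu_{k+1}=\mu_{\nu+q}\le\tau$. Thus $F$ satisfies Assumptions 1 and 2.

At the points $(t_i,0)$ of the unit ball, we have $\nabla_yF=q\tau s\,e_i$. Projecting onto the $y$ coordinates and applying (13) gives
$$
w_d(F,1)\ge\frac{q\tau s}{\sqrt2}=\frac{\sqrt{qM\tau}}{40\sqrt2}\,T^{-1/\nu}.\qquad∎
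$$

### 7.5 Proof of Theorem 1

*Part (a).* If $\|y\|\le r$, then $D(0,y)\le Mr^2/2$, so $\nabla F(y)\in\partial_{Mr^2/2}F(0)$. Lemma 5(i) gives the first bound in (5). Since $\sqrt{12e}<6$, Lemma 5(ii) gives a subspace of dimension at most $2k$ with
$$
\|Q(\nabla F(y)-\nabla F(y'))\|\le6r\sqrt{kM\tau}\qquad(\|y\|,\|y'\|\le r). \tag{14}
$$
This proves the second bound.

*Lower bounds and part (c).* Take $q=\min\{k,\lfloor M/\tau\rfloor\}$ and $T=2d+2$ in Lemma 7, and set $F(y)=\frac\tau{16}S(4y)$. This function satisfies Assumptions 1 and 2, and $\nabla F(e_i)=\frac{q\tau}4e_i$. By (13),
$$
W_d\gtrsim\min\{M,k\tau\}\quad\text{for every }d. \tag{15}
$$
The choice $\mathcal A=\{\nabla F(0)\}$ shows that $W_d\le M$, so (c) follows.

If $k\tau\le M<4k\tau$, then (15) also gives the lower bound in (6). If $M\ge4k\tau$, apply Lemma 8 with $q=\lceil k/(2\Lambda)\rceil$. We have $k-q+1\ge k(1-\frac1{2\Lambda})$, and therefore
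$$
(2d+2)^{1/(k-q+1)}\le4\,d^{(1+1/\Lambda)/k}\le4e\,d^{1/k}.
$$
Thus $W_d\gtrsim\sqrt{kM\tau/\Lambda}\,d^{-1/k}$. Together with (15), this is the lower bound in (6).

*Upper bounds in part (b).* Given $h$, choose points $x_1,x_2,\dots$ in the unit ball, for as long as possible, such that
$$
\nabla F(x_j)\notin\bigcup_{i<j}\partial_hF(x_i).
$$
These points satisfy $D(x_i,x_j)>h$ for $i<j$. If the process stops with fewer than $T$ points, the sets $\partial_hF(x_i)$ cover all gradients on the ball. Take the span of the vectors $\nabla F(x_i)$ and of the subspaces from Lemma 5(ii). It shows that
$$
w_d(F,1)\le9\sqrt{k\tau h}\qquad\text{for }d\ge(2k+1)(T-1). \tag{16}
$$
If $h\ge M$, the same bound holds for every $d\ge2k$ by part (a).

Now let $T=\lfloor d/(2k+1)\rfloor+1$, so that $\log d-2k\le\log T\le\log d$. Let $h=k\tau\Lambda+C_3Md^{-2/k}$. Suppose that $h<M$ and that the process reaches $T$ points. Since $(k\tau/h)\log T\le k$, Lemma 6 gives
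$$
\log d-2k\le\log d-\tfrac k2\log C_3+2C_1k.
$$
This is false for a large enough absolute constant $C_3$. Hence $W_d\le9\sqrt{k\tau h}$, which is the upper bound in (6).

Finally, take $h=2C_1k\tau$. If $h\ge M$, part (a) gives $W_{2k}\lesssim k\tau$. Otherwise, Lemma 6 shows that the process stops with at most $(e^{2C_1}M/h)^k$ points. Since $2k+1\le3^k$, (16) gives $W_d\lesssim k\tau$ for $d\ge(CM/(k\tau))^k$. The matching lower bound is (15). ∎

### 7.6 Proof of Theorem 2

*Part (a).* Take the subspace in (14) for the radius $r+1/K$. Let $\|x\|\le r$, let $u\perp\mathcal U$ be a unit vector, and put $\varphi(t)=u^T\nabla^2F(x+tu)u$. Assumption 3 gives $\varphi(t)\ge e^{-Kt}\varphi(0)$ for $t\ge0$. Hence
$$
\frac{1-e^{-1}}K\,\varphi(0)\le\langle\nabla F(x+u/K)-\nabla F(x),u\rangle\le6\Big(r+\frac1K\Big)\sqrt{kM\tau}.
$$
Thus $\varphi(0)\le\bar\tau$, and so $u^THu\le\bar\tau$ whenever $H\preceq\nabla^2F(x)$.

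*Part (b).* We use the determinant argument from the analysis of greedy reduced bases (DeVore et al., 2013). Let $Q_*$ project onto the complement of the subspace in part (a). When the algorithm adds $Hu$, put $z=Hu/\sqrt{u^THu}$. The Cauchy–Schwarz inequality gives $zz^T\preceq H$, so
$$
\|z\|^2\le M,\qquad\|Q_*z\|^2\le\bar\tau.
$$
Since $u$ is orthogonal to the current subspace, the squared distance from $z$ to that subspace is at least $\langle z,u\rangle^2>4\bar\tau$.

Let $Z$ have the first $j$ such vectors as columns, and suppose that $j>2k$. Then $\det(Z^TZ)>(4\bar\tau)^j$. The $2k$ largest eigenvalues of $Z^TZ$ sum to at most $jM$. The others sum to at most $\operatorname{tr}(Z^TQ_*Z)\le j\bar\tau$, because $Z^T(I-Q_*)Z$ has rank at most $2k$. The arithmetic–geometric mean inequality yields
$$
(4\bar\tau)^j<\Big(\frac{jM}{2k}\Big)^{2k}\Big(\frac{j\bar\tau}{j-2k}\Big)^{j-2k}\le\Big(\frac{ejM}{2k\bar\tau}\Big)^{2k}\bar\tau^{\,j}.
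$$
With $\xi=j/(2k)$, this gives $4^\xi<e\xi M/\bar\tau\le e^\xi\sqrt{M/\tau}$. Since $\log(4/e)>1/3$, we obtain $j\le3k\log(M/\tau)$.

If instead $1\le j\le2k$, then $M>4\bar\tau\ge40\sqrt{M\tau}$. Thus $\log(M/\tau)>1$, and the same bound holds.

*Part (c).* It suffices to treat $k=2$. Fix a smooth even function $b:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $b(0)=1$. Put $a=b^J$. Then
$$
|a^{(j)}|\lesssim J^j\quad(j\le3),\qquad |a'|\lesssim J(a+\tau/M). \tag{17}
$$
For the second bound, note that $b^{J-1}\le ea$ where $b\ge1/e$, and $b^{J-1}\le\tau/M$ elsewhere.

Let $s=\sqrt{M/\tau}\ge1$, and define
$$
A(v)=\int_{-\infty}^v(v-u)a(u)\,du,\qquad \psi(v)=A(v)-sA(v/s).
$$
Since $a$ is even, $\psi$ vanishes outside $[-s,s]$. Moreover, $|\psi'|\le2$, $|\psi|\le2s$, and $\psi''(v)=a(v)-a(v/s)/s$.

Let $T=2d$ and $a_i(t)=a(2Tt-2i)$. For a small absolute constant $\eta>0$, define on $\mathbb R\times\mathbb R^T$
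$$
F(t,y)=\frac M4t^2+\frac\tau4\|y\|^2+w\sum_{i=1}^Ta_i(t)\psi(y_i),\qquad w=\frac{\eta\sqrt{M\tau}}{(TJ)^2}.
$$
Note that $w\le\eta M$ and $w/s\le\eta\tau$. At each $t$, at most one $a_i$ has a nonzero value or derivative. Writing $v=y_i$ for that coordinate, the Hessian consists of a $2\times2$ block in $(t,v)$ and the block $\frac\tau2I$. For small $\eta$, the bounds above give
$$
\frac M4\le F_{tt}\le0.6M,\qquad
\frac\tau4+wa_i(t)a(v)\le F_{vv}\le0.6M,\qquad
|F_{tv}|\le\frac{\sqrt{M\tau}}8 .
$$
Thus $|F_{tv}|\le\frac12\sqrt{F_{tt}F_{vv}}$, and the Hessian lies between one half and three halves of its diagonal. Assumptions 1 and 2 follow.

By (17), the only nonzero third derivatives satisfy
$$
|F_{ttt}|\lesssim TJM,\qquad |F_{ttv}|\lesssim\sqrt{M\tau},\qquad
|F_{tvv}|+|F_{vvv}|\lesssim TJ\big(\tau+wa_i(t)a(v)\big).
$$
Since $F_{vv}\lesssim F_{tt}$, we have $|F_{\alpha\beta\gamma}|\lesssim TJ\sqrt{F_{\alpha\alpha}F_{\beta\beta}}$ for all $\alpha,\beta,\gamma\in\{t,v\}$. The Hessian dominates half of its diagonal, so Assumption 3 holds with $K\lesssim TJ$.

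At the point $x_i=(i/T,0)$ of the unit ball, $\nabla^2F(x_i)\succeq\frac w2e_ie_i^T$, where $e_i$ is the direction of $y_i$. For any subspace of dimension at most $d$, we have $\sum_i\|Qe_i\|^2\ge T-d=T/2$. Hence some $i$ satisfies $\|Q\nabla^2F(x_i)Q\|\ge w/4$. ∎
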